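# Two Grids Make Majority Illusion Hard to Detect: A Dichotomy for Block-Local Minor-Monotone Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $q$-Majority Illusion, we are given a social network and a fraction $q$, and ask for a binary labeling under which at least a $q$-fraction of the agents see the minority label on most of their neighbors. We classify the complexity of this problem for every graph parameter that is minor-monotone and *block-local*, that is, bounded whenever it is bounded on the blocks of the network. Assuming the Exponential Time Hypothesis, the problem is fixed-parameter tractable for such a parameter exactly when, for some $k$, the parameter is unbounded on each of two families. The first is the $k\times k$ grid with every edge replaced by $K_{2,n}$. The second is the same grid with every edge replaced by a finite piece of the Farey graph. The proof rests on a grid theorem for separators that mix vertices and edges.

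## 1 Introduction

People estimate public opinion from their acquaintances, and the estimate can be wrong for nearly everyone at once. Lerman, Yan, and Wu (2016) named this effect *majority illusion*. Grandi et al. (2025) asked whether one can recognize the networks that allow it. They showed that the resulting problem, $q$-Majority Illusion, is NP-complete, and that it is in XP when parameterized by treewidth.

Schierreich and Schlotter (2026) examined many further parameters. They gave FPT algorithms for vertex integrity and for the feedback edge set number. They also proved W[1]-hardness for the vertex distance to disjoint stars and to disjoint paths, and hence for treewidth. Their results suggest that a few extra edges are harmless while a few extra vertices are not. They closed by asking which other structural properties lead to FPT algorithms.

We answer this question for all parameters that are monotone under minors and that stay bounded when networks are glued together at single agents.

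### Our Contribution

Two gadgets decide the answer. Each has two distinguished vertices, its *poles*.

- The *thick edge* $T_n$ is $K_{2,n}$: two poles with $n$ common neighbors, the *middle* vertices.
- The *Farey edge* $F_0$ is a single edge. The Farey edge $F_{n+1}$ with poles $u,v$ consists of the edge $uv$, a new vertex $z$, and copies of $F_n$ from $u$ to $z$ and from $z$ to $v$. It is outerplanar.

For $k\ge2$, the *thick grid* $T(k,n)$ and the *Farey grid* $F(k,n)$ of *order* $k$ arise from the $k\times k$ grid by replacing every edge with $T_n$ or with $F_n$, respectively. The $k^2$ original vertices are *hubs*.

A graph is *$(c,t)$-separable* if, for all nonnegative vertex weights, one can delete at most $c$ vertices and at most $t$ edges so that every remaining component has at most half of the total weight.

**Theorem 1.** *Let $p$ be a minor-monotone parameter, and consider the following statements.*

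*(a) $q$-Majority Illusion is in FPT when parameterized by $p$.*

*(b) For some $k$, the parameter $p$ is unbounded both on the thick grids of order $k$ and on the Farey grids of order $k$.*

*(c) There are a constant $c$ and a function $g$ such that every graph $G$ is $(c,g(p(G)))$-separable.*

*Then (b) and (c) are equivalent, and they imply (a). If $p$ is block-local and the Exponential Time Hypothesis (ETH) holds, all three are equivalent.*

For these parameters, the contrast between edges and vertices is thus an exact criterion. The number of edges in a separator may grow with the parameter, but the number of vertices must stay constant.

The table lists some consequences (Corollary 1). Its last two rows show that neither family of grids can be omitted.

| Parameter | Thick grids of fixed order | Farey grids of fixed order | Complexity |
|---|---|---|---|
| Largest feedback edge set number of a block | unbounded | unbounded | FPT |
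| Size of a largest minimal edge cut | unbounded | unbounded | FPT |
| Least $t$ with no $K_{2,t}$ minor and no $F_t$ minor | unbounded | unbounded | FPT |
| Largest vertex cover number of a block | bounded | unbounded | W[1]-hard |
| Least $t$ with no $K_{2,t}$ minor | unbounded | bounded | W[1]-hard |

The structural part of the proof is a grid theorem that does not refer to majority illusion (Theorem 3). The two lower bounds use different ideas. On thick grids, we encode a sum of squared linear forms as the cost of a flow. On Farey grids, we build outerplanar wires of polynomial size that transmit a number from one pole to the other.

### Related Work

The closest work is that of Schierreich and Schlotter (2026). Their reductions attach a few agents to an otherwise simple network, whereas ours must stay within the minors of prescribed planar graphs. Eliminating a given illusion is a different problem; see Fioravantes and Mc Inerney (2026) and the references there.

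Our grid theorem uses those of Robertson and Seymour (1986) and Geelen and Joeris (2016). Related obstruction theorems are known for tree-partition width (Ding and Oporowski 1996) and tree-cut width (Wollan 2015). Paul, Protopapas, and Thilikos (2023) study the description of parameters by obstruction families in general. The idea of looking for the Farey graph comes from Kurkofka (2022), who showed that it is one of two unavoidable minors of infinitely edge-connected graphs. Our Lemma 1 is a finite, rooted counterpart of that result.

## 2 Preliminaries

A social network is a finite simple graph $G$ over a set $N$ of agents. A *labeling* colors each agent red or blue. An agent is *satisfied* if strictly more than half of its neighbors are red. Taking blue as the majority color, $q$-Majority Illusion asks for a labeling with fewer than $|N|/2$ red agents and at least $q|N|$ satisfied agents. The fraction $q$ is part of the input.

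### Structural Graph Parameters

A parameter $p$ maps graphs to natural numbers. It is *minor-monotone* if $p(H)\le p(G)$ whenever $H$ is a minor of $G$. A *block* is a maximal connected subgraph without a cut vertex. The parameter is *block-local* if $p(G)\le h(\max_B p(B))$ for some nondecreasing function $h$, where $B$ ranges over the blocks of $G$. Every minor-monotone parameter $p$ has a minor-monotone block-local version, namely $\max_B p(B)$.

A gadget is a *minor rooted at* $u,v$ if it is a minor in which the branch sets of its two poles contain $u$ and $v$, respectively. The *adhesion* of a tree-decomposition is the largest size of the intersection of two adjacent bags. The Cartesian product is denoted by $\square$.

We use two results on minors.

**Grid theorem** (Robertson and Seymour 1986). For every planar graph $H$, every graph of sufficiently large treewidth has an $H$ minor. If $H$ has maximum degree at most three, such a graph contains a subdivision of $H$.

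**Generalized grid theorem** (Geelen and Joeris 2016). For all $\theta\ge2$ and $n\ge3$, there is $w$ such that every graph has one of the following:

- a tree-decomposition of adhesion less than $\theta$ with bags of size at most $w$;
- a $K_{\theta,n}$ minor;
- an $(r,\ell,n)$-wheel minor with $2r+\ell=\theta$.

We need only one property of these wheels. An $(r,\ell,n)$-wheel contains $D\square P_n$ for some $r$-vertex tree $D$, together with $\ell$ further vertices, each with a neighbor in all $n$ copies of $D$. In particular, it has a $K_{\ell,n}$ minor.

### Parameterized Complexity

An FPT algorithm for $p$ runs in time $f(p(G))\cdot|N|^{O(1)}$. As $p$ is arbitrary, we do not require $f$ to be computable.

In Grid Tiling (Marx 2007), we are given nonempty sets $S_{ij}\subseteq[m]\times[m]$ for $i,j\in[k]$. We must choose $(a_{ij},b_{ij})\in S_{ij}$ so that $a_{ij}=a_{i+1,j}$ and $b_{ij}=b_{i,j+1}$ whenever these cells exist. The problem is W[1]-hard for $k$. Under ETH, there is $\delta>0$ such that, for every sufficiently large fixed $k$, it has no $O(m^{\delta k})$-time algorithm. Both facts follow from the reductions from 3-Coloring to Clique and from Clique to Grid Tiling (Cygan et al. 2015, Chapter 14).

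## 3 Bounded Mixed Separators

We start with the algorithm. A vertex in a separator needs a counter, while an edge needs only the colors of its ends. The recursion follows the standard construction of tree-decompositions from balanced separators (Cygan et al. 2015, Chapter 7).

**Theorem 2.** *For every fixed $c$, $q$-Majority Illusion can be solved in time $2^{O(t)}|N|^{O(c+1)}$ on $(c,t)$-separable networks. The value of $t$ need not be given.*

*Proof.* Components of weight at most one half of the total can be grouped into two sides of weight at most two thirds of the total. Suppose that the weights are supported on a set $W$. We can find such a separation by trying every set of at most $c$ vertices and every bipartition of the rest of $W$, and computing a minimum edge cut. We try $t=1,2,\dots$ until the following construction succeeds.

*Decomposition.* A *piece* is a pair $(C,S)$ of disjoint sets of agents such that $|S|\le6c+3$ and at most $6t$ edges join $C$ to $N\setminus(C\cup S)$. We call these edges *outgoing*. The first piece is $(N,\emptyset)$.

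Given a piece with $C\neq\emptyset$, compute two separations. The first is for unit weights on $S$. The second gives each agent of $C$ its number of outgoing edges as weight. Let $Y$ consist of the deleted vertices and one arbitrary agent of $C$, so $|Y|\le2c+1$.

The two separations split $N\setminus Y$ into four parts $A_1,\dots,A_4$, with at most $2t$ edges between different parts. The children of the piece are
$$C_i=C\cap A_i,\qquad S_i=(S\cap A_i)\cup\bigl(Y\cap(C\cup S)\bigr).$$
We have $|S_i|\le(4c+2)+(2c+1)$. An outgoing edge of a child is outgoing for the parent or joins different parts, so there are at most $4t+2t$ of them. Hence the children are pieces. They partition $C\setminus Y$, so there are at most $|N|$ nonempty pieces in total.

*Computation.* The *record* of a labeling at $(C,S)$ consists of:

- the colors of $S$ and of both ends of all outgoing edges;
- for each $s\in S$, its number of red neighbors in $C$;
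- the number of red agents and the number of satisfied agents in $C$.

We compute all attainable records bottom-up. For a piece, we color $S$, $Y\cap C$, and the ends of the outgoing edges of the piece and of its children. We then choose one record per child that agrees with these colors. Every agent of $C_i$ that we colored is an end of an outgoing edge of child $i$. Thus labelings realizing the four records can be combined, and every labeling arises in this way.

These choices determine the record of the parent. Indeed, let $v\in S\cup(Y\cap C)$. If $v\in S_i$, its number of red neighbors in $C_i$ is recorded. Otherwise, all its edges to $C_i$ are outgoing for child $i$. Moreover, for $v\in Y\cap C$, all its neighbors outside the sets $C_i$ have been colored. The records of $(N,\emptyset)$ decide the instance.

*Running Time.* Each piece has $2^{O(t)}|N|^{O(c+1)}$ possible records. A bound of the same form holds for finding the separations and for combining records. ∎

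## 4 Excluded Thick and Farey Grids

The goal of this section is the following theorem. Its essential feature is that $c$ does not depend on $n$.

**Theorem 3.** *For every $k\ge2$ there is $c$ such that for every $n$ there is $t$ with the following property. Every graph that has neither $T(k,n)$ nor $F(k,n)$ as a minor is $(c,t)$-separable.*

We first show that high edge-connectivity always produces one of our two gadgets.

**Lemma 1.** *For all $n\ge1$ and $d\ge0$ there is $\lambda(n,d)$ such that every simple graph with $\lambda(n,d)$ edge-disjoint $u$–$v$ paths has $T_n$ or $F_d$ as a minor rooted at $u,v$.*

*Proof.* We use induction on $d$, with $\lambda(n,0)=1$. For the step from $d$ to $d+1$, take sufficiently many edge-disjoint paths with the fewest edges in total, and orient them from $u$ to $v$. Their union is acyclic, since a directed cycle could be removed from the corresponding flow.

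Discard the path consisting of the edge $uv$, if there is one. Let $x_i$ be the predecessor of $v$ on the path $P_i$. The vertices $x_i$ are distinct because the graph is simple. Number them in topological order, so that $x_j\notin P_i$ for $i<j$. Color each pair $i<j$ according to whether $x_i\in P_j$. By Ramsey's theorem, after discarding paths and renumbering, one of two cases holds.

In the first case, there are $n$ paths with $x_i\notin P_j$ for all $i\ne j$. Contracting the union of the paths $P_i-\{x_i,v\}$ into $u$ gives $T_n$, with middle vertices $x_1,\dots,x_n$.

In the second case, there are $\lambda(n,d)+1$ paths with $x_i\in P_j$ for all $i\le j$. All of them except $P_1$ pass through $x_1$ and then $x_2$. Apply the induction hypothesis to their subpaths from $x_1$ to $x_2$, and to their subpaths from $x_2$ to $v$. By acyclicity, these two subgraphs share only $x_2$.

If one of them yields $T_n$, extend its poles along $P_2$ to $u$ and $v$. Acyclicity ensures that the extensions meet the subgraph only at its ends. Otherwise, the two copies of $F_d$ and the edge $x_1v$ form $F_{d+1}$, and we extend the pole $x_1$ to $u$ in the same way. ∎

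**Lemma 2.** *For every $k$ there is $\theta$ such that for every $n$ there is $w$ with the following property. Every graph with no $T(k,n)$ minor has a tree-decomposition of adhesion less than $\theta$ with bags of size at most $w$.*

*Proof.* Choose $\theta\ge k^2$ so large that $2r+\ell=\theta$ forces one of two outcomes: $\ell\ge k^2$, or every $r$-vertex tree contains a path with $4k$ vertices or a star with $4k$ leaves. By the generalized grid theorem, it suffices to find a $T(k,n)$ minor in each of $K_{k^2,n'}$, $P_{4k}\square P_{n'}$ and $K_{1,4k}\square P_{n'}$ when $n'$ is large.

The first graph contains $T(k,n)$ as a subgraph.

In the second, represent hub $(i,j)$ by the part of row $2(i+j)$ whose columns lie in
$$\bigl((k+i-j-1)n,\ (k+i-j+1)n\bigr].$$
These parts are disjoint. The parts of adjacent hubs are two rows apart and share $n$ columns, so the row between them supplies the middle vertices.

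The third graph has a long grid with $4k$ rows as a minor. The paths belonging to the leaves are the rows, and each copy of the center provides one connection between two consecutive rows. ∎

**Lemma 3.** *For every $k\ge2$ there is a planar graph $H_k$ of maximum degree at most three with the following property. For every 2-coloring of its edges, it has a $k\times k$ grid minor in which all grid edges are represented by edges of the same color.*

*Proof.* Replace every edge $uv$ of the $k\times k$ grid by a copy of the $k\times k$ grid having $u$ and $v$ as opposite corners. The result is planar. If some copy has only the first color, we are done. Otherwise, every copy has an edge of the second color, and by 2-connectivity it has a $u$–$v$ path through this edge. Contracting the other edges of these paths gives the required minor.

Finally, split vertices into paths to obtain a planar graph of maximum degree three with this graph as a minor. It inherits the property. ∎

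*Proof of Theorem 3.* Let $G$ exclude both grids, and fix vertex weights. Take the decomposition from Lemma 2. It has a bag $X$ such that every component of $G-X$ has at most half of the weight. We have $|X|\le w$, and each such component has fewer than $\theta$ neighbors. Put $\lambda=\lambda(n,n)$.

*Deleting Edges.* First delete all edges inside $X$. Then process the sets $S\subseteq X$ in order of nonincreasing size. Let $Q_S$ be the union of those components of the current graph minus $X$ whose neighborhood is exactly $S$.

Suppose that some two vertices $u,v\in S$ are not joined by $\lambda$ edge-disjoint paths with interior in $Q_S$. By Menger's theorem, we can destroy all $u$–$v$ paths with interior in $Q_S$ by deleting fewer than $\lambda$ edges, and we do so. Every resulting component inside $Q_S$ has a proper subset of $S$ as its neighborhood. Thus the step does not affect sets processed earlier.

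Let $G'$ be the final graph. We have deleted at most $t=w^2+2^w\lambda$ edges. Call $S$ *active* if $Q_S\neq\emptyset$ in $G'$. Every active set has fewer than $\theta$ elements, and any two of its elements are joined by $\lambda$ edge-disjoint paths through $Q_S$. Let $I$ be the bipartite incidence graph between $X$ and the active sets.

**Claim 1.** *The treewidth of $I$ is at most a number $c_0$ that depends only on $k$.*

*Proof.* Subdivide every edge of $H_k$ twice. If the treewidth of $I$ is large enough, then $I$ contains a subdivision of this graph. Each edge of $H_k$ corresponds to a path of $I$ with at least two inner nodes. As $I$ is bipartite, one of them is an active set $S$. Let $u,v$ be its neighbors on the path. By Lemma 1, $G'[Q_S\cup\{u,v\}]$ has $T_n$ or $F_n$ as a minor rooted at $u,v$.

Represent every other active set $S'$ of the subdivision by one component of $Q_{S'}$, which is adjacent to all of $S'$. The sets $Q_S$ are disjoint. Hence $G$ has a minor that arises from $H_k$ by replacing each edge with $T_n$ or $F_n$. Color the edges of $H_k$ by the type of their gadget. Lemma 3 now gives a $T(k,n)$ minor or an $F(k,n)$ minor, a contradiction. ◀

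*Deleting Vertices.* Take a tree-decomposition of $I$ of width at most $c_0$, and replace each active set in each bag by its elements. The bags containing any given $x\in X$ still form a subtree. Each bag has at most $c=\theta(c_0+1)$ vertices, and each active set lies within a bag.

Assign every $x\in X$ to a node whose bag contains it. Assign every component of $G'-X$ to a node whose bag contains its neighborhood. Choose a node such that each branch of the tree at this node receives at most half of the weight, and let $Y$ be its bag.

Consider a component of $G'-Y$. If it avoids $X$, it lies within a component of $G-X$. If it meets $X$, all of it is assigned to a single branch. In both cases it has at most half of the weight. Since $c$ depends only on $k$, the theorem follows. ∎

## 5 Thick Grids of Bounded Order

Both lower bounds use an auxiliary problem in which exact counts can be prescribed.

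**Definition 1.** An instance of Exact Labeling is a network with nonnegative integer weights $\omega(v)$, a bound $K\ge0$, and constraints of three kinds:

- a *fixed* agent must be blue;
- a *counter* $v$ must have exactly $d(v)$ red neighbors;
- the neighbors of a *switch* must all have the same color.

No counter is a switch. Each switch has at least two neighbors, none of them fixed, and no agent is adjacent to two switches. All numbers are given in unary. The question is whether some labeling obeys the constraints and has red weight at most $K$.

**Lemma 4.** *Exact Labeling reduces in polynomial time to $q$-Majority Illusion. The reduction only attaches pendant trees to the network and adds components that are trees.*

*Proof.* Let the instance have $\nu$ agents, which we call *original*. Let $e(v)$ be the number of counters adjacent to $v$, and put
$$a(v)=\omega(v)+(K+1)e(v),\qquad K_1=K+(K+1)\sum_{v\text{ counter}}d(v).$$
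Suppose that every counter $v$ has at least $d(v)$ neighbors in a set $R$. Then $a(R)\le K_1$ holds exactly when all these counts are exact and $\omega(R)\le K$.

Let $J=2\nu(K_1+\max_v a(v)+2)$. For each switch, divide $J+1$ into integer *shares* among its neighbors, as evenly as possible. Every share lies between $K_1+2$ and $J/2+1$. The *price* $\gamma(v)$ is $J$ if $v$ is fixed. Otherwise it is $a(v)$ plus the share of $v$, if it has one. Thus $0\le\gamma(v)\le J$.

Set $d(v)=\deg(v)$ for switches, and $d(v)=0$ for agents that are neither switches nor counters. Here and below, $\deg$ refers to the original network.

We first build a network in which the question becomes that of minimizing the *cost*
$$J\cdot\#\{\text{red agents}\}+(J+1)\cdot\#\{\text{unsatisfied agents}\}.$$

*Construction.* We use three rooted trees, each attached by an edge at its root.

- A *cherry* is a root with two leaves.
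- An *anchor* is a root with one leaf and three pendant paths of length two.
- A *dummy* is a root with two anchors attached.

To each original agent $v$, attach $J-\gamma(v)$ cherries, some anchors, and $b\ge2$ dummies. Choose these numbers so that
$$b-r=2d(v)-1-\deg(v),$$
where $r$ counts the cherries and anchors attached directly to $v$. The new degree of $v$ is then $2(d(v)+r)-1$.

**Claim 2.** *One can compute in polynomial time an integer $K_2$ such that the instance is a yes-instance if and only if the new network has a labeling of cost at most $K_2$.*

*Proof.* Fix the set $R$ of red original agents, and consider a cheapest extension. Every agent adjacent to a leaf is red: turning it red costs $J$, satisfies the leaf, and harms no one. No original agent is adjacent to a leaf.

It follows that the root of an anchor is red and satisfied, whatever the color of its parent. Anchors therefore contribute a constant cost. The root of a dummy is always satisfied, and its color matters only to its parent.

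The root of a cherry is red. If its parent is red, it is cheapest to satisfy the root with one red leaf, at cost $J$. If its parent is blue, it is cheapest to leave the root unsatisfied, at cost $J+1$. Each cherry thus saves one unit when its parent is red, and the net cost of $v\in R$ is $\gamma(v)$.

An original agent $v$ is satisfied exactly when its neighbors in $R$ and its red dummies number at least $d(v)$. So the cheapest extension costs a known constant plus
$$\gamma(R)+\sum_v\pi(v).$$
Here $\pi(v)=0$ if $v$ has at least $d(v)$ neighbors in $R$, $\pi(v)=J$ if it is one short, and $\pi(v)=J+1$ otherwise.

For a switch $v$, add $\pi(v)$ to the shares of its red neighbors. The result is $J+1$ if all its neighbors have the same color, and at least $(J+1)+(K_1+1)$ otherwise. Now subtract the known constant, and $J+1$ for each switch. The remainder exceeds $K_1$ if a switch is violated, a fixed agent is red, or a counter has too few red neighbors. In all other cases it equals $a(R)$. The claim follows from the choice of $a$ and $K_1$. ◀

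*From Cost to Cardinalities.* Let $\nu_1$ be the current number of agents. Add $\nu_1+1$ *fillers*, each a new root with $J$ cherries. By the calculation above, a filler attains its minimum cost in two ways:

- its root is blue and its cherry roots are unsatisfied;
- its root is red and each cherry root is satisfied using one red leaf.

Let $K_3$ be $K_2$ plus the minimum costs of all fillers. Choose integers $U\in[\nu_1,\nu_1+J)$ and $\rho$ with $J\rho+(J+1)U=K_3$. We claim that cost at most $K_3$ is attainable exactly when some labeling has at most $\rho$ red agents and at most $U$ unsatisfied agents.

One direction is immediate. For the other, take a cheapest labeling with all filler roots blue. It has more than $U$ unsatisfied agents, at most $U$ of which lie outside the fillers. Go through the fillers in turn, making the root red and then satisfying its cherry roots one by one. Stop when exactly $U$ agents are unsatisfied. Completed fillers leave the cost unchanged, and an incomplete one raises it by less than $J$. Hence there are fewer than $\rho+1$ red agents.

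*Padding.* Adding an isolated edge and increasing $\rho$ by two preserves this equivalence, since the edge has minimum cost $2J$, attained when both ends are red. The same holds for adding an isolated agent and increasing $U$ by one. Add edges until $2\rho+1\ge|N|$, and then isolated agents until equality holds. Blue is now the majority color exactly when at most $\rho$ agents are red. Setting $q=1-U/|N|$ completes the reduction. ∎

A thick edge can only carry an amount of flow between two hubs. The next reduction uses weights to make these flows express linear equations.

**Theorem 4.** *Grid Tiling with parameter $k$ reduces in polynomial time to $q$-Majority Illusion on networks in which every block is a minor of a thick grid of order $O(k)$.*

*Proof.* Put $M=m+1$. For each cell $(i,j)$, introduce variables
$$\alpha_{ij}\in[m],\qquad \beta_{ij}\in\{Mb:b\in[m]\},\qquad \zeta_{ij}\in\{-(a+Mb):(a,b)\in S_{ij}\},$$
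and variables $\alpha'_{ij},\beta'_{ij},\zeta'_{ij}$ with the negated domains. Impose the equations
$$\alpha_{ij}+\beta_{ij}+\zeta_{ij}=0,\qquad \alpha'_{ij}+\beta'_{ij}+\zeta'_{ij}=0,\qquad \zeta_{ij}+\zeta'_{ij}=0,$$
and, whenever the cells exist,
$$\alpha'_{ij}+\alpha_{i+1,j}=0,\qquad \beta'_{ij}+\beta_{i,j+1}=0.$$
Base-$M$ representations are unique, so this system is solvable exactly when a tiling exists.

Let $H$ be the graph on the variables in which two variables are adjacent if they share an equation. Each cell contributes two triangles joined by an edge. Draw $\alpha,\beta,\alpha',\beta'$ at the top, left, bottom and right of the cell. This shows that $H$ is planar, and that $H$ with every edge subdivided once is a minor of a grid of side $O(k)$. The maximum degree of $H$ is three.

*From Equations to Flows.* Write $y_v$ for the value of variable $v$, and $Y_v$ for its domain. Let $\Pi(y)$ be the sum of the squares of all left-hand sides. A tiling exists exactly when $\min_y\Pi(y)=0$. Since $2y_uy_v=y_u^2+y_v^2-(y_u-y_v)^2$, we have
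$$\Pi(y)=\sum_v\kappa_vy_v^2-\sum_{uv\in E(H)}(y_u-y_v)^2,$$
where $\kappa_v$ is $\deg_H(v)$ plus the number of equations containing $v$.

Let $B$ be twice the largest absolute value in any domain, and orient $H$ arbitrarily. For an edge $e$ from $u$ to $v$,
$$-(y_u-y_v)^2=\min_{x_e\in\{-B,\dots,B\}}\bigl(x_e^2-2x_e(y_u-y_v)\bigr).$$
Let $\sigma_v\in[-3B,3B]$ be the sum of $x_e$ over the edges leaving $v$, minus the sum over the edges entering $v$. Exchanging the two minimizations gives
$$\min_y\Pi(y)=\min_x\Bigl(\sum_e x_e^2+\sum_v f_v(\sigma_v)\Bigr),\qquad f_v(\sigma)=\min_{y\in Y_v}(\kappa_vy^2-2\sigma y).\tag{1}$$
Choose a polynomially bounded integer $C$ such that $2f_v(\sigma)+C\ge0$ for all $v$ and all $|\sigma|\le3B$.

*Construction.* We build an instance of Exact Labeling. Every $v\in V(H)$ becomes a counter with $d(v)=(\deg_H(v)+10)B$.

For an edge $e$ from $u$ to $v$, add a counter $w_e$ with $d(w_e)=2B$. Join it to each of $u$ and $v$ by a thick edge $T_{2B}$. In both thick edges, the middle agents have weights $1,3,\dots,4B-1$.

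For every $v\in V(H)$ and every integer $\sigma\in[-3B,3B]$, add a switch joined to $v$ by a thick edge $T_{10B-\sigma}$. One of its middle agents has weight $2f_v(\sigma)+C$.

All other weights are zero, and $K=2B^2|E(H)|+C|V(H)|$.

*Correctness.* The counter $w_e$ says that its thick edges toward $u$ and $v$ have $B+x_e$ and $B-x_e$ red middle agents, for some $x_e\in\{-B,\dots,B\}$. Their least possible weight is
$$(B+x_e)^2+(B-x_e)^2=2B^2+2x_e^2.$$

The counter $v$ then needs exactly $10B-\sigma_v$ red neighbors from its switches. This number is between $7B$ and $13B$, and a switch with red neighbors provides at least $7B$. So exactly one switch is used, namely the one for $\sigma=\sigma_v$.

By (1), the least red weight is $K+2\min_y\Pi(y)$. It is at most $K$ exactly when a tiling exists.

Each switch forms a block together with $v$ and the middle agents between them, and this block is a thick edge. The rest of the network arises from the subdivided graph $H$ by replacing its edges with thick edges. It is therefore a minor of a thick grid of order $O(k)$. Applying Lemma 4 adds only blocks with at most two agents. ∎

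## 6 Farey Grids of Bounded Order

A Farey edge does not even have a $K_{2,3}$ minor, so it cannot carry a count along many parallel paths. We instead transmit the count in binary.

**Definition 2.** An *$(\ell,a,b)$-wire* is a network with a left pole $u$ and a right pole $v$, whose inner agents may be counters, fixed, or both. We require two properties.

1. For every coloring of the poles, consider the labelings that obey the inner constraints. The pairs formed by the numbers of red inner neighbors of $u$ and of $v$ are exactly
$$\bigl(as,\ b(2^\ell-1-s)\bigr),\qquad s\in\{0,\dots,2^\ell-1\}.$$
2. After some inner leaves are removed, the agents can be ordered from $u$ to $v$ so that no two edges cross when drawn as arcs on one side.

We say that the wire has $\ell$ *digits* and *scales* $a$ and $b$, and that it *carries* $s$.

By the second property, a wire without these leaves is a subgraph of a triangulated polygon with side $uv$. Induction on the triangle containing $uv$ shows that it is then a subgraph of a Farey edge with poles $u,v$.

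**Lemma 5.** *For all $\ell\ge0$ and $a,b\ge1$, an $(\ell,a,b)$-wire with $O(\max(a,b)\cdot256^\ell)$ agents can be constructed in time polynomial in this bound.*

*Proof.* For $\ell=0$, take the two poles alone. For $\ell\ge1$, we use recursion.

*Construction.* Between the poles, line up $2\ell-1$ *runs* with levels
$$\ell,\ \ell-1,\ \dots,\ 2,\ 1,\ 2,\ \dots,\ \ell-1,\ \ell.$$
A run of level $j$ is a path on which $2^{j+1}\max(a,b)$ *bits* alternate with fixed *checkers*, starting and ending with a bit. Between consecutive runs, place a fixed *junction*, and join it to the nearest bit of the run of higher level.

Between any two consecutive agents of this line, insert a smaller wire from left to right. It has $\ell-j$ digits, where $j$ is the level of the run containing one or both of the two agents. Its scale at an agent of a run is $4$. Its scale at a junction is $1$ on the side of the lower level and $2$ on the side of the higher level.

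Some bits, chosen below, are joined to one pole each. Every such bit also receives a private unconstrained leaf. All agents of the line are counters, with the following demands.

| Agent | Demand |
|---|---|
| Checker of level $j$ | $4(2^{\ell-j}-1)+1$ |
| Bit of level $j$ joined to a pole | $4(2^{\ell-j}-1)+1$ |
| Other bit of level $j$ | $4(2^{\ell-j}-1)$ |
| Junction between levels $j$ and $j+1$ | $2^{\ell-j}-1$ |

*Correctness.* Identify red with $1$ and blue with $0$. Consider the constraints in a run modulo $4$. At a checker, they force its two bits to have opposite colors. At a bit joined to a pole, they force the pole and the private leaf to have opposite colors.

What remains of the constraint at an agent of a run says that its left and right wires carry the same number. The two outermost bits have only one wire each, but it has zero digits and imposes no condition. Thus the bits of a run of level $j$ alternate in color, and all its wires carry a common number $s_j<2^{\ell-j}$.

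Consider a junction between levels $j$ and $j+1$, and let $x$ be the color of its adjacent bit. To the left of the middle run, its constraint is
$$2(2^{\ell-j-1}-1-s_{j+1})+s_j+x=2^{\ell-j}-1,\quad\text{that is,}\quad s_j=2s_{j+1}+(1-x).$$
To the right of the middle run, it is
$$(2^{\ell-j}-1-s_j)+2s_{j+1}+x=2^{\ell-j}-1,\quad\text{that is,}\quad s_j=2s_{j+1}+x.$$

Let $s$ be $2s_1$ plus the color of the first bit of the middle run, and write $s=\sum_{j=1}^{\ell}2^{j-1}\varepsilon_j$ in binary. On both sides, we obtain $s_j=\lfloor s/2^j\rfloor$. The bits of each run of level $j$ alternate between $\varepsilon_j$ and $1-\varepsilon_j$. Which positions hold $\varepsilon_j$ depends neither on $s$ nor on which bits are joined to the poles.

We now choose these bits. For each $j$, join $u$ to $a2^{j-1}$ bits that hold $\varepsilon_j$ in the left half of the left run of level $j$. Join $v$ to $b2^{j-1}$ bits that hold $1-\varepsilon_j$ in the right half of the right run of level $j$. For $j=1$, the middle run serves as both. Then $u$ has $as$ red inner neighbors, and $v$ has $b(2^\ell-1-s)$.

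Conversely, given $s$ and the colors of the poles, color the bits as described. Give each private leaf the color opposite to its pole, and complete the smaller wires by induction. All constraints hold, which proves the first property.

All neighbors of $u$ precede all neighbors of $v$ on the line, and each smaller wire lies between two consecutive agents. The second property follows by induction.

*Size.* Let $z_\ell$ be the largest number of inner agents when $a,b\le4$. Then $z_0=0$ and
$$z_\ell\le\sum_{j=1}^{\ell}2^{j+5}(z_{\ell-j}+2).$$
Since $\sum_{j\ge1}2^{j+5}256^{-j}=32/127$, induction gives $z_\ell+2\le2\cdot256^\ell$. All recursive calls have scales at most $4$, so arbitrary scales multiply this bound by at most $\max(a,b)$. ∎

**Theorem 5.** *Grid Tiling with parameter $k\ge2$ reduces in polynomial time to $q$-Majority Illusion on networks in which every block is a minor of a Farey grid of order $k$.*

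*Proof.* Choose $M=2^\ell$ with $m<M\le2m$. We build an instance of Exact Labeling with all weights zero and $K=0$.

*Construction.* Each cell $(i,j)$ has a hub, which is a counter with demand $3M^4$. Join hub $(i,j)$ to hub $(i+1,j)$ by an $(\ell,1,M)$-wire, and to hub $(i,j+1)$ by an $(\ell,M^2,M^3)$-wire. The number of red neighbors that a hub receives from its wires is
$$s_{\rm down}+M(M-1-s_{\rm up})+M^2s_{\rm right}+M^3(M-1-s_{\rm left}),\tag{2}$$
where the terms of missing wires are omitted. This number is less than $M^4$ and determines what each incident wire carries.

For $(a,b)\in S_{ij}$, let $\operatorname{code}(a,b)$ be the value of (2) when the vertical wires carry $a$ and the horizontal wires carry $b$. Add a path on which unconstrained bits alternate with fixed counters of demand one, starting and ending with a bit. The bits on this path alternate in color. Make it long enough to join the hub to $3M^4-\operatorname{code}(a,b)$ bits in odd positions among the bits. The path gives the hub either this many red neighbors or none.

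*Correctness.* A contributing path gives more than $2M^4$ red neighbors, and the wires give fewer than $M^4$. So the demand of a hub is met exactly when one path contributes and (2) equals its code. This means that the vertical wires carry $a$ and the horizontal wires carry $b$ for some $(a,b)\in S_{ij}$. Hence the constraints can be met exactly when a tiling exists.

By Lemma 5, the instance has polynomial size. Apart from leaves, the hubs and wires form a subgraph of a Farey grid of order $k$. Each added path meets the rest of the network only through its hub. Together with the hub it is a subgraph of a fan, and thus of a Farey edge. Lemma 4 completes the reduction. ∎

## 7 The Dichotomy

*Proof of Theorem 1.* Assume (b), and take $c$ from Theorem 3. For every value $P$, there is $n$ such that both $p(T(k,n))$ and $p(F(k,n))$ exceed $P$. A graph with $p(G)\le P$ has neither grid as a minor, so Theorem 3 gives (c). Theorem 2 shows that (c) implies (a).

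Assume (c), and let $k=2c+2$. Consider either grid of order $k$ with $n>t$, and put unit weights on its hubs. Every gadget has at least $n$ edge-disjoint paths between its poles. After deleting $c$ vertices and $t$ edges, at least $k-c$ rows and at least one column of hubs therefore remain connected. They contain more than half of the hubs, so the grid is not $(c,t)$-separable. As $t$ was arbitrary, $p$ is unbounded on both families, and (b) holds.

Finally, let $p$ be block-local and suppose that (b) fails. For every $k$, the parameter is bounded on at least one of the two families of order $k$. Grids of smaller order are minors of grids of larger order, so the same family works for all $k$. By minor-monotonicity and block-locality, the networks produced by Theorem 4 or by Theorem 5 have $p$ bounded by a function of $k$. Statement (a) would then solve Grid Tiling in time $f(k)m^{O(1)}$, contradicting ETH. ∎

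**Corollary 1.** *$q$-Majority Illusion is in FPT for the first three parameters of the table in Section 1. It is W[1]-hard for the last two, even on planar networks.*

*Proof.* The first three parameters are minor-monotone and unbounded on both thick edges and Farey edges. They therefore satisfy (b).

The networks in Theorems 4 and 5 are planar, since their blocks are. The hubs form a vertex cover of a thick grid, which gives hardness for the fourth parameter.

For the fifth, $K_{2,t}$ is 2-connected for $t\ge2$, so it suffices to bound such minors in $F(k,n)$. At most $k^2$ of the $t$ middle branch sets contain a hub. Each of the others lies in the interior of one gadget. Suppose that three lie in the same gadget. The branch sets of the two poles of $K_{2,t}$ meet this gadget in connected sets, because the poles of the gadget are adjacent. This gives a $K_{2,3}$ minor in an outerplanar graph, which is impossible. There are fewer than $2k^2$ gadgets, so $t<5k^2$. ∎

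The same two grids govern the exponent of the running time on a fixed class.

**Corollary 2.** *Let $\mathcal C$ be a minor-closed class that contains a graph whenever it contains all its blocks. Let $\kappa$ be the supremum of the orders $k$ for which $\mathcal C$ contains all thick grids of order $k$ or all Farey grids of order $k$, with $\kappa=1$ if there is none. There are a function $g$ and constants $\eta>0$ and $k_0$, all independent of $\mathcal C$, such that:*

- *if $\kappa$ is finite, $q$-Majority Illusion on $\mathcal C$ can be solved in time $O(|N|^{g(\kappa)})$;*
- *under ETH, it cannot be solved on $\mathcal C$ in time $O(|N|^{\eta k})$ for any integer $k$ with $k_0\le k\le\kappa$.*

*Proof.* If $\kappa$ is finite, $\mathcal C$ excludes $T(\kappa+1,n)$ and $F(\kappa+1,n)$ for some $n$, so Theorems 3 and 2 apply. For the lower bound, Theorem 4 or Theorem 5 maps Grid Tiling instances with parameter $\Omega(k)$ into $\mathcal C$. The degree of this polynomial reduction does not depend on $k$. ∎

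## 8 Conclusions

Under ETH, a block-local minor-monotone parameter makes majority illusion easy to detect exactly when it guarantees balanced separators with a constant number of vertices and a bounded number of edges. Thick grids and Farey grids are the only obstructions. In particular, tractability for the feedback edge set number survives gluing networks at single agents, while tractability for the vertex cover number does not.

Block-locality cannot simply be dropped. Vertex integrity is bounded on thick grids of each fixed order, yet it admits an FPT algorithm (Schierreich and Schlotter 2026). We leave open the classification of all minor-monotone parameters. Our reductions also choose $q$ according to the instance, and we do not know whether the boundary is the same for $q=1$. Finally, our exponent $g(\kappa)$ is large. Can it be made linear in $\kappa$, matching the lower bound?
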